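# The Price of the Bias Term in Gaussian Kernel Hyperparameter Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Giesen, Laue and Wieschollek track the solution of a kernelized support vector machine (SVM) along the bandwidth parameter with $O(1/\varepsilon)$ updates. Their bound contains a problem dependent constant, and we ask how small it can be made. We consider $n$ points in $\mathbb R^d$, the Gaussian kernel, one octave of bandwidths, and an objective scaled so that its optimal value lies in $[0,1]$. We construct data sets of polynomial size on which the optimal value swings $\Omega(d^{1/4})$ times between $1/10$ and $9/10$. The exponent $1/4$ is exact: if $n$, the regularization parameter $c$ and $1/\varepsilon$ are polynomially bounded in $d$, then the octave splits into $d^{1/4+o(1)}/\varepsilon$ intervals on each of which the optimal value varies by at most $\varepsilon$. The swings are caused by the bias term. Without it, a new update rule computes an $\varepsilon$-approximate path from $O(\varepsilon^{-1}\log^5(n(1+c)/\varepsilon))$ optimal solutions, for every data set in every dimension.

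## 1. Introduction

A Gaussian SVM is a family of optimization problems indexed by the parameter $t>0$ of the kernel matrix
$$K_t=\big(\exp(-t\|x_i-x_j\|^2)\big)_{i,j=1}^n,\qquad x_1,\dots,x_n\in\mathbb R^d .$$
A search over $t$ with guarantees must resolve every substantial change in this family. Its cost thus depends on how often such changes can occur.

Giesen, Laue & Wieschollek (2014) maintain an $\varepsilon$-approximate solution with $O(1/\varepsilon)$ calls to a solver. The hidden constant is a combination of Lipschitz constants. They found it to be small on their data sets, and they observed that the treatment of the bias term affects it considerably. Here we study the best constant that any Lipschitz analysis of this kind could give.

**Related work and contributions.** Wang et al. (2007) follow the bandwidth path of the SVM exactly. For the regularization parameter, exact paths can be exponentially long (Gärtner et al., 2012; Mairal & Yu, 2012), while approximate paths are well understood (Giesen et al., 2012; Ndiaye et al., 2019). The $\Omega(1/\varepsilon)$ bound of Giesen et al. (2010) concerns a general class of problems and does not settle the constant for Gaussian kernels.

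Let $N(\varepsilon)$ be the number of intervals needed to resolve the scaled optimal value up to $\varepsilon$ on one octave. The Lipschitz argument of Giesen et al. (2014) gives $N(\varepsilon)=O(1+cn/\varepsilon)$. The inclusions between Gaussian reproducing kernel Hilbert spaces (Steinwart et al., 2006) imply that $t^{-d/2}$ times the optimal value is nonincreasing, which gives $N(\varepsilon)=O(d/\varepsilon)$. We know of no better published bounds. With $L=\log(10n(1+cn)/\varepsilon)$ we prove the following.

1. With a bias term, $N(\varepsilon)=\Omega(d^{1/4}/\varepsilon)$ on data sets with $O(d^6/c)$ points, for any given $c\le1$ (Theorem 1 and Corollary 2).
2. Without a bias term, $N(\varepsilon)=O(L^5/\varepsilon)$ on all data sets, and an explicit algorithm computes an approximate path of this complexity (Theorem 5).
3. With a bias term, $N(\varepsilon)\le d^{1/4}\varepsilon^{-1}e^{O(\sqrt{L\log L})}$ on all data sets (Theorem 6).

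Both upper bounds rest on a comparison of kernel matrices. After a diagonal rescaling and the addition of a small ridge, $K_t$ changes spectrally at a rate that is only polylogarithmic, whatever the dimension and the geometry of the data.

Density normalizations of Gaussian kernels are familiar from Coifman & Lafon (2006). That high-dimensional noise acts on these kernels like a rescaling was shown by El Karoui (2010) and Landa et al. (2021), and our construction exploits the same effect. Entropy inequalities for entire functions of the kind we use appear in Carlen (1991). For SVMs without bias, see Steinwart et al. (2011).

## 2. Optimal values and approximate solution paths

**Scaled objective.** Let $y\in\{-1,1\}^n$ be the labels and $C=cn$. Dividing the usual SVM objective by $C$ gives
$$P_t(w,b)=\frac{w^TK_tw}{2C}+H(K_tw+b\mathbf 1),\qquad H(p)=\frac1n\sum_{i=1}^n\max\{0,1-y_ip_i\}.$$
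An error $\varepsilon$ here is therefore an error $cn\varepsilon$ in Giesen et al. (2014). Let $v(t)=\min P_t$, and let $v_0(t)$ be the minimum with $b=0$. Both functions take values in $[0,1]$. They are Lipschitz continuous on $[1,2]$, as one sees from the dual problem.

By the representer theorem, $v(t)$ is also the minimum of $\|f\|^2/(2C)+H\big((f(x_i)+b)_i\big)$ over all $b$ and all $f$ in the Hilbert space of the kernel. This space consists of the functions
$$f(x)=e^{-t\|x\|^2}h(x),\qquad h(x)=\sum_{\ell\ge0}\langle h_\ell,x^{\otimes\ell}\rangle,\qquad \|f\|^2=\sum_{\ell\ge 0}\frac{\ell!}{(2t)^\ell}\|h_\ell\|^2<\infty, \tag{1}$$
with symmetric tensors $h_\ell$ (Steinwart et al., 2006).

Throughout, $0<\varepsilon\le1/10$ and $t\in[1,2]$. Rescaling the data maps any octave to $[1,2]$, so all upper bounds extend to $[t_{\min},t_{\max}]$ with a factor $\lceil\log_2(t_{\max}/t_{\min})\rceil$. Constants in $O(\cdot)$ are absolute.

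**Value complexity.** An *$\varepsilon$-approximate path* assigns to each $t$ a solution whose objective value is within $\varepsilon$ of the optimum. The *value complexity* $N(\varepsilon)$ is the least number of closed intervals covering $[1,2]$ on each of which $v$ varies by at most $\varepsilon$. We define $N_0(\varepsilon)$ likewise for $v_0$.

In the proof of Theorem 1 of Giesen et al. (2014), the inequalities that control the duality gap during a step also control the change of the optimal value. A lower bound on $N(\varepsilon)$ is thus a lower bound on their problem dependent constant.

**Lower bound.**

**Theorem 1.** *For every sufficiently large $d$ and every $c\in(0,1]$ there are $n=O(d^6/c)$ labeled points in the ball of radius $3$ in $\mathbb R^d$, and parameter values $1\le s_0<t_1<s_1<\dots<t_m<s_m\le2$ with $m=\Omega(d^{1/4})$, such that*
$$v(s_j)\le 1/10\quad\text{and}\quad v(t_j)\ge 9/10\qquad\text{for all }j.$$
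*Moreover, along every $\frac1{10}$-approximate path, the bias at each $s_i$ exceeds the bias at each $t_j$.*

*Proof.* We fix absolute constants $\Gamma\ge1$ and $A\ge1$, in this order, and then take $D=d-4$ large. Implicit constants do not depend on $\Gamma$ or $A$ until these have been fixed. Put
$$a=AD^{-1/4},\qquad \eta=AD^{-1/2},\qquad\text{so that}\qquad \frac{\eta}{a^2}=\frac1{\eta\sqrt D}=\frac1A .$$
Define $s_j$ and $t_j$ by $e^{s_j}=e+4ja$ and $e^{t_j}=e+(4j-2)a$, up to $m=\lfloor(e^2-e)/(4a)\rfloor$. Define $z_j\in\mathbb R^4$ by the polynomial identity
$$E_j(\tau):=(\tau-1)^2\big((\tau-e^{t_j})^2-a^2\big)=\sum_{k=1}^4z_{jk}(\tau^k-1).$$
Then $\|z_j\|=O(1)$ and $\sum_kkz_{jk}=E_j'(1)=0$. Also $E_j(e^{s_i})\ge3a^2$ for all $i$, and $E_j(e^{t_j})\le-a^2$.

Let $U\subset\{\pm D^{-1/2}\}^D$ be a multiset of size $O(D^2)$ with $U=-U$, such that the coordinates of a uniform $u\in U$ are unbiased and 4-wise independent. It is obtained from the sample space of Alon et al. (1986) by adding all negatives. The moments $M_i=\mathbb E\,u^{\otimes i}$ satisfy $\|M_i\|^2=\mathbb E\langle u,u'\rangle^i$ for independent $u,u'$. Hence the odd moments vanish, $\|M_2\|^2=1/D$, and $\|M_i\|^2\le3/D^2$ for $i\ge4$.

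*The data set.* In $\mathbb R^4\times\mathbb R^D$ we take the following *light* points:

- the origin, once with each label;
- four *clouds* $\{(\eta e_k,\sqrt k\,u):u\in U\}$, $k=1,\dots,4$, every point once with each label;
- the *probes* $(\eta z_j,0)$, $j=1,\dots,m$, with label $-1$.

Let $n_0=O(D^2)$ be $41$ times the number of light points, and let $\theta=\eta^2/n_0$. We add two *heavy* points, $(-\theta e_1,0)$ with label $+1$ and $(\theta e_1,0)$ with label $-1$, each with multiplicity $20n_0/41$. Finally we replicate all $n_0$ points equally often, so that $\Gamma\theta^{-2}\le C\le2\Gamma\theta^{-2}$. This gives $C=O(d^6)$ and $n=C/c$.

*Small values.* Let $t=s_i$ and $\tau=e^t$. Let $g\in\mathbb R^d$ have coordinates $g_k=\tau^ke^{t\eta^2}-1$ for $k\le4$, and zeros elsewhere. Choose
$$b=\eta/\theta,\qquad f(x)=-b\,e^{-t\|x\|^2}\big(1+\langle g,x\rangle/\eta\big).$$
The predictor is
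$$p(x)=f(x)+b=be^{-t\|x\|^2}\big(e^{t\|x\|^2}-1-\langle g,x\rangle/\eta\big).$$
It vanishes at the origin and on the clouds. At probe $j$ the last factor equals $-E_j(\tau)+O(\eta^2)$, which is negative because $\eta^2/a^2=D^{-1/2}$. So each light point has loss at most $1$.

At the heavy points $p=\pm g_1e^{-t\theta^2}+O(\eta\theta)$ with $g_1\ge e-1$, so they have no loss. By (1), $\|f\|^2=O(\theta^{-2})$. We fix $\Gamma$ such that $\|f\|^2/(2C)\le1/20$. Then $v(s_i)\le1/20+1/41<1/10$.

*Constraints on good solutions.* Now let $t\in[1,2]$ be arbitrary and $\tau=e^t$. Let $(f,b)$ have objective value at most $2$, and put $p=f+b$. Then $\|f\|\le B:=2\sqrt C$, where $2\le B\theta\le3\sqrt\Gamma$. Every labeled point has weight at least $1/n_0$ in $H$, so
$$y_ip(x_i)\ge-2n_0\ge-B\eta^2 .$$
Thus $|p|\le B\eta^2$ at the origin and on the clouds, and $p\le B\eta^2$ at the probes. In particular $|b|\le2B$.

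Write $f$ as in (1). Then $\|h_\ell\|\le B2^\ell/\sqrt{\ell!}$ and $e^{t\|x\|^2}p(x)=h(x)+be^{t\|x\|^2}$. The average of $h$ over cloud $k$ is
$$\sum_{\ell}\sum_{i\le\ell}\binom\ell i\eta^{\ell-i}k^{i/2}\big\langle h_\ell,e_k^{\otimes(\ell-i)}\otimes M_i\big\rangle=h_0+\eta h_{1,k}+k\xi+O(B\eta^2),$$
where $\xi=\langle h_2,M_2\rangle=O(B/\sqrt D)$ and $h_{1,k}$ is coordinate $k$ of $h_1$. Indeed, every term other than the three displayed has $\eta^{\ell-i}\|M_i\|\le2\eta^2$, and $\sum_\ell3^\ell\|h_\ell\|=O(B)$.

The origin gives $h_0+b=O(B\eta^2)$. The clouds therefore give
$$\eta h_{1,k}=-b(\tau^k-1)-k\xi+O(B\eta^2),\qquad k=1,\dots,4. \tag{2}$$
Probe $j$ gives $\sum_kz_{jk}\eta h_{1,k}\le O(B\eta^2)$. When we insert (2), the term $\xi$ cancels because $\sum_kkz_{jk}=0$. What remains is $-bE_j(\tau)\le O(B\eta^2)$. Hence
$$b\theta/\eta\le O(B\theta\eta/a^2)=O(\sqrt\Gamma/A)\qquad\text{if }t=t_j. \tag{3}$$
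For every $t$, equation (2) with $k=1$ also determines the difference between the heavy points:
$$\begin{aligned}\Delta:=p(-\theta e_1,0)-p(\theta e_1,0)&=e^{-t\theta^2}\big(-2\theta h_{1,1}+O(B\theta^3)\big)\\&=2e^{-t\theta^2}(\tau-1)\frac{b\theta}\eta+O(\sqrt\Gamma/A).\end{aligned} \tag{4}$$

*Large values.* Fix $A$ such that the terms $O(\sqrt\Gamma/A)$ in (3) and (4) are at most $1/200$ in absolute value. Note that $2(\tau-1)\le13$, and that the heavy points contribute at least $\frac{20}{41}(2-\Delta)$ to $H$. At $t_j$ we obtain $\Delta\le14/200$, and so $v(t_j)>9/10$.

Finally, consider a $\frac1{10}$-approximate path. At $t_j$ it has $b\theta/\eta\le1/200$ by (3). At $s_i$ its objective value is at most $1/5$. This forces $\Delta\ge1$, and then $b\theta/\eta>1/14$ by (4). □

The two bounds on $v$ hold strictly, so they survive a small perturbation that makes all points distinct.

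**Corollary 2.** *For these data sets and all $\varepsilon\le1/10$:*

1. *$N(\varepsilon)=\Omega(d^{1/4}/\varepsilon)$.*
2. *If the bias of an $\varepsilon$-approximate path is monotone on each of its pieces, then the path has $\Omega(d^{1/4})$ pieces.*
3. *The algorithm of Giesen et al. (2014), which keeps the dual solution fixed between updates, needs $\Omega(d^{1/4}/\log d)$ updates with any primal update rule.*

*Proof.* Each $[s_{j-1},t_j]$ meets at least $4/(5\varepsilon)$ intervals of a cover, and no interval of the cover meets two of them. This proves 1. For 2, a piece contains at most two of the $2m+1$ parameter values.

For 3, the scaled dual objective is $\big(\|\alpha\|_1-\frac12\alpha^T(K_t\odot yy^T)\alpha\big)/C$ with $\|\alpha\|_1\le C$. For fixed $\alpha$, its Taylor polynomial of degree $k$ at $t=3/2$ has error at most $C\cdot18^{k+1}/(k+1)!$ on $[1,2]$. This is at most $1/10$ for some $k=O(\log d)$. Between two updates the polynomial stays within $1/5$ of $v$, so it crosses $1/2$ between any two consecutive parameter values of Theorem 1. Hence at most $k+1$ of these values lie between two updates. □

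## 3. Path tracking by rescaling

From now on the data set and $c>0$ are arbitrary. Put
$$\mu=\frac{\varepsilon^2}{4(1+C)},\qquad \bar K_t=K_t+\mu I,\qquad \|f\|_t^2=f^T\bar K_t^{-1}f\quad(f\in\mathbb R^n).$$
Note that $2n\le e^L$ and $n/\mu\le e^{2L}$. Let $\lambda=\lambda_0\sqrt L$ for a large absolute constant $\lambda_0$, and let $\sigma=8\lambda^2L$. Define $R=\operatorname{diag}(\rho_1,\dots,\rho_n)$ by
$$\rho_i=-\sigma\log\Big(\frac1n\sum_{l=1}^n e^{-\|x_i-x_l\|^2/\sigma}\Big).$$
Then $0\le\rho_i\le\sigma\log n=O(L^3)$.

**Lemma 3.** *There is a number $\kappa=O(L^5)$, with $\kappa\ge1$ and $\kappa\ge\max_i\rho_i$, such that for all $s,t\in[1,2]$ and $f\in\mathbb R^n$,*
$$\|e^{(s-t)R}f\|_t\le e^{\kappa|s-t|}\|f\|_s\qquad\text{and}\qquad\|Rf\|_t\le\kappa L\sqrt d\,\|f\|_t .$$

*Proof.* Passing to the affine hull of the data, we may assume $d\le n$. We write $K_t'$ for the derivative in $t$.

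*Step 1.* We show that for $t\in[1/2,2]$,
$$K_t'+RK_t+K_tR\succeq-2(\log n)K_t-\mu I. \tag{5}$$
Fix $t$. For this step only, multiply all points by $\sqrt{2t}$, so that $K_{ij}=e^{-\|x_i-x_j\|^2/2}$. Put $\beta=1/(t\sigma)$, so that $1/\beta\ge4\lambda^2L$.

Let $\gamma$ be the measure with density $\pi^{-d}e^{-\|z\|^2}$ on $\mathbb C^d$. With the bilinear product $z\cdot x=\sum_az_ax_a$, define
$$\ell_j(z)=z\cdot x_j-\tfrac12\|x_j\|^2,\qquad\varphi_j=e^{\ell_j},\qquad\gamma_j=|\varphi_j|^2\gamma .$$
Then $\int\varphi_i\overline{\varphi_j}\,d\gamma=K_{ij}$, and under $\gamma_j$ the vector $\zeta=z-x_j$ has law $\gamma$.

We construct a holomorphic soft maximum of the $\ell_j$. The convex set
$$\Omega_j=\{x_j+\zeta:\ |\zeta\cdot(x_l-x_j)|\le\lambda\|x_l-x_j\|\text{ for all }l\}$$
satisfies $\gamma_j(\Omega_j^c)\le ne^{-\lambda^2}$. On $\Omega_j$ consider
$$S_j=\frac1n\sum_le^{\beta(\ell_l-\ell_j)}=\frac1n\sum_l\exp\big(\beta(\zeta\cdot u_l-\tfrac12\|u_l\|^2)\big),\qquad u_l=x_l-x_j.$$
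Every exponential has modulus at most $e^{\beta\lambda^2/2}\le2$, and the one with $l=j$ equals $1$. Those with $\|u_l\|\le1/(\beta\lambda)$ have argument in $[-1,1]$, hence positive real part. The others have $\|u_l\|\ge4\lambda$, hence modulus at most $e^{-\beta\|u_l\|^2/4}\le e^{-L}\le1/(2n)$.

Consequently $1/(2n)\le\operatorname{Re}S_j\le|S_j|\le2$. Using the principal logarithm, the function $\psi_j=\ell_j+\beta^{-1}\log S_j$ is holomorphic near $\Omega_j$, and $|\psi_j-\ell_j|=O(\lambda_0^2L^3)$ on $\Omega_j$.

The function $e^{\beta\psi_j}=\frac1n\sum_le^{\beta\ell_l}$ does not depend on $j$. A nonempty intersection $\Omega_j\cap\Omega_k$ is convex and closed under conjugation, so it contains a real point. There $\psi_j$ and $\psi_k$ are both real and therefore equal. By continuity they agree on the whole intersection.

The $\psi_j$ thus define one function $\psi$ on $\bigcup_j\Omega_j$. Outside this union we set $\psi(z)=\ell_k(z)$, where $x_k$ is the first data point nearest to $z$. Everywhere $\operatorname{Re}\psi\le\max_l\operatorname{Re}\ell_l$, so
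$$\int e^{2\operatorname{Re}\psi}\,d\gamma\le\sum_l\int|\varphi_l|^2d\gamma=n. \tag{6}$$
At the data points, $\psi(x_j)=\frac12\|x_j\|^2-t\rho_j$.

Next we claim that
$$\Big|\int\psi\,\varphi_i\overline{\varphi_j}\,d\gamma-\psi(x_j)K_{ij}\Big|\le\frac\mu{4n}. \tag{7}$$
Write $\varphi_i\overline{\varphi_j}\,d\gamma=(\varphi_i/\varphi_j)\,d\gamma_j$ and $\psi=\ell_j+(\psi-\ell_j)$. Average over the circles $x_j+e^{i\vartheta}\zeta$. By the mean value property, $\ell_j$ contributes exactly $\ell_j(x_j)K_{ij}$. For the same reason, $\psi-\ell_j$ contributes $(\psi-\ell_j)(x_j)K_{ij}\gamma_j(\Omega_j)$ on $\Omega_j$.

To bound the rest, note that $z=x_j+\zeta\in\Omega_k$ implies $\|x_k-x_j\|\le\lambda+\|\zeta\|$, and that a nearest point $x_k$ has $\|x_k-x_j\|\le2\|\zeta\|$. In both cases
$$|\psi(z)-\ell_j(z)|=O(\lambda_0^2L^3+\|\zeta\|^2).$$
The norm of this function in $L^4(\gamma_j)$ is $O(\lambda_0^2L^3+n)$, and $\varphi_i/\varphi_j$ has norm $1$ in $L^2(\gamma_j)$. By Hölder's inequality on $\Omega_j^c$, the total error in (7) is $O(\lambda_0^2L^3+n)(ne^{-\lambda^2})^{1/4}$. This is at most $\mu/(4n)$ if $\lambda_0$ is large enough.

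Now let $w\in\mathbb R^n$, $F=\sum_iw_i\varphi_i$ and $Q=\int|F|^2d\gamma=w^TKw$. The logarithmic Sobolev inequality of Gross (1975) for $\gamma$ states that $\operatorname{Ent}_\gamma(u^2)\le\int\|\nabla u\|^2d\gamma$, where $\operatorname{Ent}_\gamma(u^2)=\int u^2\log(u^2/\!\int u^2d\gamma)\,d\gamma$. For $u=|F|$ it gives
$$\operatorname{Ent}_\gamma(|F|^2)\le\int\sum_a|\partial F/\partial z_a|^2d\gamma=\sum_{i,j}w_iw_j(x_i\cdot x_j)K_{ij}.$$
By Jensen's inequality and (6),
$$\int2\operatorname{Re}\psi\,|F|^2d\gamma\le\operatorname{Ent}_\gamma(|F|^2)+Q\log n .$$
Together with (7), this yields
$$\sum_{i,j}w_iw_j\big(x_i\cdot x_j-\psi(x_i)-\psi(x_j)\big)K_{ij}\ge-Q\log n-\frac\mu2\|w\|^2 .$$
The bracket equals $-\frac12\|x_i-x_j\|^2+t\rho_i+t\rho_j$. So the left side is $t\,w^T(K_t'+RK_t+K_tR)w$, and (5) follows.

*Step 2.* Let $M_t=K_t'+R\bar K_t+\bar K_tR$. By (5) and $R\succeq0$, we have $M_t\succeq-2L\bar K_t$ on $[1/2,2]$. For an upper bound, fix $t\in[1,2]$ and $w$, and consider the entire function
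$$\chi(s)=w^Te^{(s-t)R}\bar K_se^{(s-t)R}w .$$
It satisfies $\chi'\ge-2L\chi$ on $[1/2,2]$. Put $\kappa_0=\max\{2L,\rho_1,\dots,\rho_n\}=O(L^3)$. Then $0\le\chi\le e\chi(t)$ on $J=[t-1/\kappa_0,t]$.

On the disc $|s-t|\le2/\kappa_0$ we have $|\chi(s)|\le2e^4(n/\mu)\chi(t)$. Hence the Taylor polynomial of $\chi$ at $t$ of some degree $k=O(L)$ is bounded by $(e+1)\chi(t)$ on $J$. Markov's inequality bounds the derivative of a polynomial of degree $k$ on $J$ by $2k^2/|J|$ times its maximum modulus on $J$. Therefore
$$|w^TM_tw|=|\chi'(t)|=O(L^5)\,w^T\bar K_tw .$$
Integrating this differential inequality gives $e^{(t-s)R}\bar K_te^{(t-s)R}\succeq e^{-O(L^5)|s-t|}\bar K_s$. Taking inverses proves the first assertion.

*Step 3.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and let $W=|\sum_jw_je^{i\sqrt{2t}\langle\xi,x_j\rangle}|^2\le n\|w\|^2$. Then $w^TK_tw=\mathbb E\,W$. Differentiating the Gaussian density gives
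$$t\,w^TK_t'w=\tfrac12\mathbb E\big[(\|\xi\|^2-d)W\big].$$
By the chi-square tail bound, $|\|\xi\|^2-d|=O(L\sqrt d)$ outside an event of probability at most $\mu^2/n^3$. By Cauchy–Schwarz, that event contributes at most $\mu\|w\|^2$. Thus $\pm K_t'\preceq O(L\sqrt d)\bar K_t$.

With Step 2, it follows that $Y=\bar K_t^{1/2}R\bar K_t^{-1/2}$ satisfies $\|Y+Y^T\|=O(L^5\sqrt d)$ in the spectral norm. Kahan (1973) proved that every $n\times n$ matrix with real spectrum satisfies
$$\|Y-Y^*\|\le(\log_2n+0.038)\|Y+Y^*\|.$$
Hence $\|Y^T\|=O(L^6\sqrt d)$, which is the second assertion. □

We will move fitted values instead of coefficients. For $f\in\mathbb R^n$ let
$$\Phi_t(f,b)=\frac{\|f\|_t^2}{2C}+H(f+b\mathbf 1).$$
For each $s$ fix an optimal solution $(w_s,b_s)$, and put $f_s=K_sw_s$ and $p_s=f_s+b_s\mathbf 1$. The entries of $f_s$ are at most $\sqrt{2C}$ in absolute value, so we can choose $|b_s|\le1+\sqrt{2C}$.

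**Lemma 4.** *The following hold, and they also hold for the problem without bias.*

1. *If $\Phi_t(f,b)\le2$, then $P_t(\bar K_t^{-1}f,b)\le\Phi_t(f,b)+\varepsilon$.*
2. *If $|s-t|\le\varepsilon/\kappa$ and $T=e^{(s-t)R}$, then $\|Tf_s\|_t^2/(2C)+H(Tp_s)\le v(s)+4\varepsilon$.*

*Proof.* For $w=\bar K_t^{-1}f$ we have $w^TK_tw+\mu\|w\|^2=\|f\|_t^2\le4C$. Hence $\|K_tw-f\|_\infty\le\mu\|w\|\le\varepsilon$, which proves 1.

For 2, note that $\|f_s\|_s^2\le w_s^TK_sw_s$, and that the diagonal entries of $T$ lie in $[e^{-\varepsilon},e^\varepsilon]$. For $\nu\ge0$ and real $x$,
$$(1-\nu x)_+\le\nu(1-x)_++(1-\nu)_+. \tag{8}$$
With Lemma 3, the left side of 2 is at most $e^{2\varepsilon}v(s)+\varepsilon\le v(s)+4\varepsilon$. □

## 4. Application: SVM without bias

Without a bias term, Lemma 4 gives a tracking algorithm directly.

1. Solve the problem on a uniform grid in $[1,2]$ with spacing at most $\varepsilon/\kappa$.
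2. For a given $t$, take the nearest grid point $s$ and return
$$w(t)=(K_t+\mu I)^{-1}e^{(s-t)R}K_sw_s .$$

The linear system has condition number at most $1+n/\mu$, however badly $K_t$ is conditioned.

**Theorem 5.** *For every data set in every dimension and every $c>0$, the SVM without bias has $N_0(\varepsilon)=O(L^5/\varepsilon)$. The algorithm above, run with accuracy $\varepsilon/10$, computes an $\varepsilon$-approximate path from $O(L^5/\varepsilon)$ optimal solutions.*

*Proof.* Here $p_s=f_s$. So Lemma 4 gives $P_t(w(t),0)\le v_0(s)+5\varepsilon$ whenever $|s-t|\le\varepsilon/\kappa$. Exchanging $s$ and $t$ shows that $|v_0(s)-v_0(t)|\le5\varepsilon$. Hence $w(t)$ is $10\varepsilon$-approximate. Now replace $\varepsilon$ by $\varepsilon/10$. □

## 5. Application: SVM with bias

With a bias term, rescaling turns $b_s\mathbf 1$ into the nonconstant vector $b_se^{(s-t)R}\mathbf 1$. We show that combining solutions from both sides of $t$ repairs this at exactly the price found in Theorem 1.

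**Theorem 6.** *For every data set in $\mathbb R^d$ and every $c>0$,*
$$N(\varepsilon)\le\frac{d^{1/4}}{\varepsilon}\,e^{O(\sqrt{L\log L})}.$$
*Moreover, there is a set of optimal solutions, of size bounded by the same expression, that determines an $\varepsilon$-approximate path. Each point of the path is obtained from these solutions by linear algebra and one convex problem in $O(L^{3/2})$ variables.*

The square root that turns the factor $\sqrt d$ of Lemma 3 into $d^{1/4}$ comes from a statement about polynomials.

**Lemma 7.** *Let $q\ge4$ be an integer, let $\Lambda\ge1$, and let $X$ be a finite subset of an interval of length $\varepsilon$. Then $X$ can be split into $\sqrt\Lambda\,e^{O(\sqrt{q\log q})}$ groups with disjoint convex hulls, each group $I$ equipped with a set $S_I\subseteq X$ of size $O(q^{3/2})$, so that the following holds.*

*Let $s\le x\le s'$ with $s,s'\in I$. Let $G$ be a real polynomial of degree at most $q$ with $G(x)=0$, with $|G'|\le e^q$ on $\operatorname{conv}X$, and with $|G'|\le|G|+\Lambda$ on $S_I$. Then $\min\{G(s),G(s')\}\le\varepsilon$.*

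*Proof.* We first describe how to split a finite set $J$, given an integer $r\ge1$. If $|J|\le q$, split it into singletons.

Otherwise choose $q$ *nodes* in $J$ that maximize the absolute Vandermonde determinant (Fekete points). Their Lagrange polynomials $l_1,\dots,l_q$ are bounded by $1$ in absolute value on $J$. Cut $\operatorname{conv}J$ into $r$ equal parts, and also cut it wherever some $l_a$ takes a value in $\frac1r\mathbb Z\cap[-1,1]$. This makes at most $3q^2r$ cuts. The *children* of $J$ are its nonempty intersections with single cut points and with the gaps between them. There are at most $7q^2r$ children.

A child $J'$ has diameter at most $\operatorname{diam}(J)/r$. On $\operatorname{conv}J'$ each $l_a$ stays in $[-1,1]$ and varies by at most $1/r$. So if a polynomial of degree less than $q$ is bounded by $A$ at the nodes, then on $\operatorname{conv}J'$ it is bounded by $qA$ and varies by at most $qA/r$.

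Starting from $X$, split for $k=3+\lceil\sqrt{2q/\log q}\,\rceil$ rounds with $r=q$. Then split once more with $r_*=\lceil q\sqrt{2\Lambda}\,\rceil$. This gives at most $(7q^3)^k\,7q^2r_*$ groups, as claimed. For a group $I$ with ancestors $X=J_0\supseteq\dots\supseteq J_k$, let $S_I$ consist of their nodes.

If $I$ is a singleton, then $s=x$ and there is nothing to prove. Otherwise let $A_i$ be the maximum of $|G'|$ on $\operatorname{conv}J_i$. Since $G(x)=0$, we have $|G|\le q^{-i}A_i$ there. At the nodes of $J_i$ this gives $|G'|\le q^{-i}A_i+\Lambda$. Hence
$$A_{i+1}\le q^{1-i}A_i+q\Lambda\le\max\{q^{2-i}A_i,\,2q\Lambda\}.$$
Starting from $A_2\le e^q$, induction yields
$$A_k\le\max\{q^{-(k-2)(k-3)/2}e^q,\,2q\Lambda\}=2q\Lambda .$$
So $G'$ varies by at most $2q^2\Lambda/r_*\le r_*$ on $\operatorname{conv}I$, an interval of length at most $\varepsilon/r_*$. If both $G(s)$ and $G(s')$ exceeded $\varepsilon$, then $G'$ would take a negative value and a value above $r_*$ on this interval. This is a contradiction. □

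Let $Z(\varepsilon)=d^{1/4}\varepsilon^{-1}e^{A_1\sqrt{L\log L}}$, where $A_1$ is a sufficiently large absolute constant.

**Proposition 8.** *Every finite set $\mathcal T\subset[1,2]$ can be split into at most $Z(\varepsilon)$ groups $I$, with auxiliary sets $S_I\subseteq\mathcal T$ of size $O(L^{3/2})$, such that:*

1. *Every real number lies in the convex hulls of $O(L)$ groups.*
2. *If $s\le t\le s'$ with $s,s'\in I$, and*
$$V=\operatorname{span}\big\{e^{(r-t)R}f_r,\ Re^{(r-t)R}f_r:\ r\in S_I\cup\{s,s'\}\big\},$$
*then $u:=\min_{f\in V,\,b\in\mathbb R}\Phi_t(f,b)\le\max\{v(s),v(s')\}+8\varepsilon$.*

*Proof.* Cut $[1,2]$ into $\lceil\kappa/\varepsilon\rceil$ disjoint windows of length at most $\varepsilon/\kappa$. Give $r\in\mathcal T$ *type* $0$ if $|b_r|<1$. Give it type $B\in\{\pm1,\pm2,\pm4,\dots\}$ if $1\le b_r/B<2$. There are $O(L)$ types.

In each window, the points of type $0$ form one group, with empty auxiliary set. The points of each other type are split by Lemma 7, applied in the variable $\kappa r$ with $q=\lceil2L\rceil$ and $\Lambda=8L\sqrt d$. This gives the number of groups and assertion 1.

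For assertion 2, write $H(p)=\max_{\alpha\in[0,1/n]^n}\sum_i\alpha_i(1-y_ip_i)$. The minimax theorem provides $\alpha\in[0,1/n]^n$ with $\sum_i\alpha_iy_i=0$ and
$$u\le\frac{\|f\|_t^2}{2C}+\sum_i\alpha_i(1-y_if_i)\qquad\text{for all }f\in V. \tag{9}$$
Define $E(r)=\sum_i\alpha_iy_ie^{(r-t)\rho_i}$, so that $E(t)=0$.

Let $r\in S_I\cup\{s,s'\}$, $T=e^{(r-t)R}$ and $Y=\nu I+\nu'R$ with real $\nu,\nu'$. Insert $f=YTf_r=YTp_r-b_rYT\mathbf 1$ into (9). This gives
$$u\le\frac{\|YTf_r\|_t^2}{2C}+H(YTp_r)+b_r\big(\nu E(r)+\nu'E'(r)\big). \tag{10}$$
With $Y=I$, Lemma 4 yields
$$u\le v(r)+4\varepsilon+b_rE(r). \tag{11}$$
For type $0$ we are done, because $|E(r)|\le e^\varepsilon-1\le2\varepsilon$.

For a type $B\ne0$, take $Y=(I\pm R/\kappa)/(L\sqrt d)$. Its diagonal entries lie in $[0,1]$, and by Lemma 3 it increases $\|\cdot\|_t$ by a factor of at most $2$. By (8) and Lemma 4, the first two terms on the right of (10) sum to at most $4(1+4\varepsilon)+1\le7$. Since $u\ge0$ and $b_r/B\ge1$, the two choices of sign give
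$$|BE'(r)|/\kappa\le|BE(r)|+7L\sqrt d. \tag{12}$$

On the rescaled window, which has length at most $\varepsilon$, all derivatives of $x\mapsto BE(x/\kappa)$ are bounded by $2|B|\le e^L$. Let $G$ be its Taylor polynomial of degree $q$ at $\kappa t$. Then $G$ and $G'$ approximate the function and its derivative within $e^L\varepsilon^q\le\varepsilon$.

Thus $G(\kappa t)=0$ and $|G'|\le e^q$. By (12), $|G'|\le|G|+\Lambda$ at the rescaled auxiliary points. Lemma 7 now gives $r\in\{s,s'\}$ with $G(\kappa r)\le\varepsilon$. For this $r$ we have $BE(r)\le2\varepsilon$ and $b_rE(r)\le4\varepsilon$, and (11) completes the proof. □

*Proof of Theorem 6.* We always have $u\le\Phi_t(0,0)=1$. So Lemma 4 and Proposition 8 imply
$$v(t)\le\max\{v(s),v(s')\}+9\varepsilon\qquad\text{if }s\le t\le s'\text{ and }s,s'\text{ share a group.} \tag{13}$$

*Counting peaks.* For $0<\delta\le1$, let $\pi(\delta)$ be the largest $m$ for which there are $s_0<t_1<s_1<\dots<t_m<s_m$ in $[1,2]$ with
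$$v(t_j)\ge\max\{v(s_{j-1}),v(s_j)\}+\delta\qquad\text{for all }j.$$
Apply (13) with accuracy $\delta/10$ to $\mathcal T=\{s_0,\dots,s_m\}$. If $s_i<s_j$ shared a group, then $t_{i+1}$ or $t_j$ would violate (13). Hence $\pi(\delta)+1\le Z(\delta/10)$.

*Counting steps.* Let $M(\delta)$ be the largest number of steps in an increasing sequence of parameter values along which $v$ changes by exactly $\pm\delta$ in every step. Divide the steps into consecutive pairs, leaving over at most one step. At most $M(2\delta)$ pairs change $v$ by $\pm2\delta$. Every other pair contains a local extremum of the sequence, and there are at most $2\pi(\delta)+1$ of these. Therefore
$$M(\delta)\le2M(2\delta)+4\pi(\delta)+3 .$$
Also $M(\delta)=0$ for $\delta>1$. Since $2^jZ(2^j\delta/10)\le Z(\delta/10)$ whenever $2^j\delta\le1$, iteration gives $M(\varepsilon/2)=O(L)\,Z(\varepsilon/20)$.

Starting from $t=1$, cut the interval whenever $v$ has moved by $\varepsilon/2$ since the last cut. This shows $N(\varepsilon)\le M(\varepsilon/2)+1$, which is the claimed bound.

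*The path.* Apply Proposition 8 to a fine uniform grid $\mathcal T$. Subdivide the groups further by $N(\varepsilon)$ intervals on which $v$ varies by at most $\varepsilon$. By assertion 1, this gives $Z(\varepsilon)+O(L)N(\varepsilon)$ cells. For each cell keep the optimal solutions at its first point, at its last point, and at the auxiliary points of its group.

For $t\in\mathcal T$, let $s$ and $s'$ be the ends of its cell. Minimize $\Phi_t$ over $V\times\mathbb R$ and apply the first part of Lemma 4. The result is a $10\varepsilon$-approximate solution with $\|w\|^2\le2C/\mu$. This bound does not depend on the grid. Hence, if the grid is fine enough, the same solution is $11\varepsilon$-approximate at all parameter values for which $t$ is the nearest grid point. Replacing $\varepsilon$ by $\varepsilon/11$ finishes the proof. □

## 6. Conclusions

Fix $c\le1$, for instance the value $0.1$ used by Giesen et al. (2014). Among data sets with $O(d^6)$ points in $\mathbb R^d$, and for $d^{-O(1)}\le\varepsilon\le1/10$, the worst-case value complexity of one octave is $d^{1/4+o(1)}/\varepsilon$. Without the bias term it is $O(\varepsilon^{-1}\log^5d)$. The bias term alone thus separates a polynomial dependence on the dimension from a polylogarithmic one.

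The matching bounds concern the optimal value. For solution paths, our lower bounds cover the two classes named in Corollary 2, and not arbitrary computations on stored solutions. The path in Theorem 6 is shown to exist, but we do not show how to find its parameter values with equally few solver calls. Theorem 5 has no such restriction.
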